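# Near-Isometry Does Not Speed Up Forward Basis Selection over Rank-One Matrices in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward basis selection (FBS) adds one dictionary atom per iteration and then re-optimizes the weights of all selected atoms. Yuan and Yan (2012) asked whether the geometric convergence of this scheme over coordinates carries over to general dictionaries. We answer this for the dictionary of rank-one matrices. For every $\delta\in(0,1)$ and every $n\ge2$, we construct a least-squares problem on $n\times n$ matrices whose minimizer has rank one and whose Hessian is within $\delta$ of the identity. On this problem exact FBS meets no ties and has error at least $c(\delta)/k$ at every iteration $1\le k<n$. This matches the general $O(1/k)$ upper bound, whereas for $\delta=0$ a single iteration suffices. An arbitrarily small restricted isometry constant therefore gives no improvement in the worst-case, dimension-independent order of convergence. The constant $c(\delta)$ is very small and is not optimized. The lower bound persists with $O(rn/\delta^2)$ measurements satisfying the rank-$r$ restricted isometry property, and for tensors of any order $d\ge2$.

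## 1 Introduction

We study greedy approximation of a low-rank matrix over the dictionary

$$V_{lr}=\{uv^T:\ u,v\in\mathbb R^n,\ \|u\|=\|v\|=1\},$$

whose elements we call *atoms*. The objective is the least-squares loss

$$f(X)=\tfrac12\|\mathcal A(X-X^\star)\|^2, \tag{1}$$

where $\mathcal A$ is a linear operator and $X^\star$ is a low-rank target. We impose the strongest form of the restricted isometry property (RIP):

$$(1-\delta)\|X\|^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|^2\quad\text{for all }X\in\mathbb R^{n\times n}. \tag{2}$$

Over the dictionary of coordinate vectors, good conditioning makes fully corrective greedy selection fast. It converges geometrically (Shalev-Shwartz et al., 2010), and under RIP it recovers an $S$-sparse target in $O(S)$ steps (Zhang, 2011). Yuan and Yan (2012) extended the method to arbitrary dictionaries under the name forward basis selection (FBS), and asked whether fast convergence extends with it. They obtained a geometric rate for finite dictionaries. For infinite dictionaries, including their leading example $V_{lr}$, they obtained the rate $O(1/k)$, which makes no use of strong convexity.

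There are good reasons to expect more on $V_{lr}$. When $\delta=0$, FBS computes the singular value decomposition and stops after $\operatorname{rank}(X^\star)$ steps. When $\delta$ is small, hard thresholding converges geometrically (Jain et al., 2010). So does a greedy method with a larger correction step (Axiotis & Sviridenko, 2021). For FBS itself, the linear rates we know of depend on the dimension (Wang et al., 2015).

We prove that the rate $O(1/k)$ is exact for **every** $\delta>0$, even for a target of rank one. The worst-case exponent does not grow as $\delta\to0$. It stays equal to the exponent guaranteed by smoothness alone.

The proof uses the fully corrective step against itself. We design the gradients first and recover $\mathcal A$ afterwards. A perturbation of size $\rho$, acting on one time scale, lets us amplify the correlation of future atoms with the gradient by a factor of about $1+\rho^2/2$. These gains multiply across time scales, while the norms of the perturbations combine essentially by taking a maximum. Using enough scales, an arbitrarily small perturbation makes FBS imitate plain averaging, whose error is of order $1/k$.

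### 1.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. A list of matrices $Y=(Y_1,\dots,Y_K)$ is identified with the map $\beta\mapsto Y\beta=\sum_k\beta_kY_k$. Its norm, from the Euclidean to the Frobenius norm, is $\|Y\|_{op}$.

We call $Y$ an *$\eta$-basis* for a subspace $\mathcal W$ if $\|Y-D\|_{op}\le\eta$ for some orthonormal basis $D$ of $\mathcal W$. The $Y_k$ need not lie in $\mathcal W$. By the polar decomposition, a list whose singular values lie in $[1-\eta,1+\eta]$, with $\eta<1$, is an $\eta$-basis for its span.

An atom $uv^T$ is a *$(\sigma,\xi)$-pair* of $S$ if $\|Sv-\sigma u\|\le\xi$ and $\|S^Tu-\sigma v\|\le\xi$. In that case

$$\|S-\sigma uv^T-(I-uu^T)S(I-vv^T)\|_2\le2\xi. \tag{3}$$

Atoms $uv^T$ and $u'v'^T$ are *disjoint* if $u\perp u'$ and $v\perp v'$. Constants in $O(\cdot)$ are absolute.

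### 1.2 Forward Basis Selection

**Algorithm 1: FBS over $V_{lr}$** (Yuan & Yan, 2012). Set $X_0=0$. For $k=1,2,\dots$, compute

$$a_k\in\arg\max_{a\in V_{lr}}\langle-\nabla f(X_{k-1}),a\rangle,\qquad X_k\in\arg\min_{X\in\operatorname{span}(a_1,\dots,a_k)}f(X).$$

The atom $a_k$ is a leading singular pair of the negative gradient. It is unique exactly when the largest singular value is simple. Both subproblems are solved exactly throughout this paper.

Section 2 states the main theorem and its ingredients. Section 3 gives two extensions, and Section 4 draws consequences for low-rank learning. Section 5 reviews related work, and Section 6 concludes. The technical proofs are in Appendix A.

## 2 The Worst-Case Rate

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. For every $n\ge2$ there are an atom $X^\star\in\mathbb R^{n\times n}$ and an operator $\mathcal A$ satisfying (2) such that the first $n-1$ selections of FBS on (1) are unique and*

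$$\frac{c(\delta)}k\le f(X_k)\le\frac1{k+1},\qquad 1\le k\le n-1.$$

The upper bound holds for every such instance. It is Theorem 1 of Yuan and Yan (2012), up to the constant. Indeed, full correction gives $\langle-\nabla f(X_k),X^\star\rangle=2f(X_k)$. The next step therefore decreases $f$ by at least $2f(X_k)^2/(1+\delta)\ge f(X_k)^2$, and $f(0)\le1$.

The lower bound is proved in Appendix A.5, from the two ingredients below.

### 2.1 From Gradients to Objectives

The first ingredient tells us when a sequence of matrices is the sequence of negative gradients of FBS on a nearly isometric problem.

**Lemma 1.** *Let $a_1,\dots,a_K$ be atoms and $\mathcal W=\operatorname{span}(X^\star,a_1,\dots,a_K)$. Let $G_0,\dots,G_K$ be matrices, and put $G_{K+1}=0$ and $\epsilon_k=\langle G_k,X^\star\rangle$. Assume that:*

1. *$\langle G_k,a_j\rangle=0$ for $j\le k$;*
2. *for $k<K$, the only atom maximizing $\langle G_k,\cdot\rangle$ is $a_{k+1}$;*
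3. *$\epsilon_0>\dots>\epsilon_{K+1}=0$, and the matrices $g_k=(G_k-G_{k+1})/\sqrt{\epsilon_k-\epsilon_{k+1}}$, $0\le k\le K$, form an $\eta$-basis for $\mathcal W$ with $\eta<1$.*

*Then there is an operator $\mathcal A$, with all singular values in $[1-\eta,1+\eta]$, for which FBS on (1) uniquely selects $a_1,\dots,a_K$ and $f(X_k)=\epsilon_k/2$.*

Appendix A.1 contains the proof. Condition 3 constrains the *increments* of the gradients. The atoms themselves may be badly conditioned, and our construction depends on this freedom.

### 2.2 Averaging with Rank-One Atoms

Our model is a classical averaging example (compare DeVore & Temlyakov, 1996). Let $V_0,V_1,\dots$ be orthonormal, and approximate $\sqrt N\,V_0$ from the span of $V_0/\sqrt N+V_j$, $j\le k$. The residual is

$$\frac N{N+k}\big(\sqrt N\,V_0-V_1-\dots-V_k\big), \tag{4}$$

and its squared norm is $N^2/(N+k)$.

We want a matrix version of (4), in which each new atom is a leading singular pair of the gradient and yet points mostly into unused rows and columns. Such an atom can draw only a small correlation $h$ from the direction $V_0$. The rest must come from its interaction with earlier atoms. The next definition records what is needed, with the direction $V_0$ left out.

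**Definition 1 (Stream).** *Atoms $a_k=u_kv_k^T$ $(1\le k\le K)$ and square matrices $S_0,\dots,S_K$ form an $(h,\eta,\xi,M)$-stream of length $K$ if the following hold.*

*(a) There is an array $(E_{kj})_{0\le k\le K,\,1\le j\le K}$ such that $\langle S_k,a_j\rangle=-h+E_{kj}$ for $j\le k$. Its entries satisfy $|E_{kj}|\le\xi$, and the matrix $\Delta E=(E_{k-1,j}-E_{kj})_{k,j=1}^K$ satisfies $\|\Delta E\|_2\le\xi$.*

*(b) $\|a\beta\|\ge(h-\xi)\|\beta\|$ for all $\beta$, and the increments $Y_k=S_{k-1}-S_k$ form an $(\eta+\xi)$-basis for $\operatorname{span}(a_1,\dots,a_K)$.*

*(c) $a_j$ and $a_k$ are disjoint when $|j-k|\ge M$. Moreover $\|S_0\|\le M$ and $\sum_jE_{0j}^2\le M^2$.*

*The stream is $\rho$-regular if, in addition:*

- *$\|S_k\|_2\le1+2\rho^2+\xi$ for all $k$;*
- *consecutive atoms are disjoint;*
- *$a_k$ is a $(1-h,\xi)$-pair of $S_{k-1}$ and a $(-h,\xi)$-pair of $S_k$.*

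Say that $(h,\eta)$ is *$\rho$-attainable* if, for every $\xi>0$, there is $M$ such that $\rho$-regular $(h,\eta,\xi,M)$-streams of arbitrarily large length exist. The example $a_k=e_ke_k^T$, $S_k=-\sum_{j\le k}a_j$ shows that $(1,\eta)$ is $\rho$-attainable for all $\eta,\rho\ge0$. The next lemma is the core of the argument.

**Lemma 2.** *There are absolute constants $C_0,\rho_0>0$ such that the following holds for $0<\rho\le\rho_0$, $0<h\le1$ and $C_0\rho\le\eta\le1$. If $(h,\eta)$ is $\rho$-attainable, then so is*

$$\Big(h\sqrt{1-\rho^2},\ \sqrt{\eta^2+C_0\rho^4}\Big).$$

The level $h$ improves at order $\rho^2$, while the squared distortion grows only at order $\rho^4$. After about $\rho^{-2}\ln(1/h_0)$ applications, the level is below $h_0$ and the distortion has hardly changed. One further step of a different kind gives the streams we use.

**Proposition 1.** *Let $0<h_0\le1/4$ and $\xi>0$. There are $h\in[h_0/2,h_0]$ and $M$ for which $(h,6h_0,\xi,M)$-streams of arbitrarily large length exist with two further properties.*

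*(d) $\|S_k\|_2\le1+\xi$, and $a_k$ is a $(1,\xi)$-pair of $S_{k-1}$.*

*(e) There is a partition of $\{1,\dots,K\}$ into intervals $\mathcal I$ such that, for all $\beta$,*

$$\sum_{\mathcal I}\Big(\Big\|\sum_{k\in\mathcal I}\beta_ku_k\Big\|^2+\Big\|\sum_{k\in\mathcal I}\beta_kv_k\Big\|^2\Big)\le4\|a\beta\|^2.$$

Lemma 2 and Proposition 1 are proved in Appendices A.2–A.4. Property (e) lets us tilt the atoms towards the direction $V_0$ of (4) without creating large cross terms.

**Remark 1.** For fixed $n$, all selections in Theorem 1 are strict and the selected atoms are linearly independent. The first $n-1$ iterates therefore depend continuously on the instance. The lower bound, with constant $c(\delta)/2$, holds on an open set of instances.

## 3 Extensions

### 3.1 Few Measurements

The operator in Theorem 1 has $n^2$ outputs. The same trajectory occurs in the usual compressed sensing regime.

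**Corollary 1.** *Let $\delta\in(0,1)$, $n\ge2$ and $1\le r\le n$. There are an atom $X^\star$ and an operator with $O(rn/\delta^2)$ outputs that satisfies (2) for all $X$ of rank at most $r$, such that FBS has $f(X_k)\ge c(\delta/2)/k$ for $1\le k<n$.*

### 3.2 Higher-Order Tensors

**Corollary 2.** *For every $d\ge2$, Theorem 1 holds with $\mathbb R^{n\times n}$ replaced by $(\mathbb R^n)^{\otimes d}$ and $V_{lr}$ replaced by the unit rank-one tensors. The constant $c(\delta)$ is unchanged.*

Both corollaries are proved in Appendix A.6.

## 4 Applications

### 4.1 Iteration Complexity of Low-Rank Learning

Fix $\delta\in(0,1)$, and consider all instances satisfying (2), in all dimensions, with a unit target of rank one. By Theorem 1, the worst-case number of FBS iterations needed to reach $f\le\epsilon$ is of exact order $1/\epsilon$ as $\epsilon\to0$, with constants depending on $\delta$. The same holds for the squared error $\|X_k-X^\star\|^2$, by (2).

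Theorem 1 also shows that linear rates for FBS must depend on the dimension. Suppose that $f(X_k)\le C(1-\gamma_n)^k$ on all these instances of size $n$, with $C$ independent of $n$. Taking $k=n-1$ gives $\gamma_n\le C'(\ln n)/n$, where $C'$ depends only on $C$ and $\delta$.

### 4.2 The Choice of Correction Step

The method of Shalev-Shwartz et al. (2011) selects atoms in the same way as FBS. It then optimizes over all $k^2$ products $u_iv_j^T$ of the selected factors. Under (2) with $\delta\le1/2$, it reaches error $\epsilon$ on a unit rank-one target in $O(\ln(1/\epsilon))$ iterations (Axiotis & Sviridenko, 2021).

Keeping only the $k$ products $u_iv_i^T$ gives a cheaper subproblem. Theorem 1 shows that this saving raises the worst-case iteration count from logarithmic to linear in $1/\epsilon$, for every fixed $\delta\in(0,1/2]$.

## 5 Related Work

On the matrix completion loss, FBS over $V_{lr}$ is the orthogonal rank-one matrix pursuit of Wang et al. (2015). They prove a linear rate with contraction factor $1-1/n$ for the squared residual. Our instances are general sensing problems, and we make no claim about matrix completion. Khanna et al. (2017) and Axiotis and Sviridenko (2021) prove dimension-independent geometric guarantees for methods with the larger correction of Section 4.2. Greedy rank-one methods are also used for high-dimensional differential equations, where Le Bris et al. (2009) apply the general $O(1/k)$ bound.

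Lower bounds for greedy approximation are classical when the dictionary may be designed (DeVore & Temlyakov, 1996). Here the dictionary is fixed, the target is a single atom, and only a small perturbation of the identity Hessian is at our disposal. The standard $\Omega(1/k)$ bounds for Frank–Wolfe methods use targets that are far from sparse (Jaggi, 2013). Recent lower bounds for such methods treat strongly convex feasible sets (Grimmer & Liu, 2026; Halbey et al., 2026), rather than linear spans of atoms.

Several ideas in the proof have antecedents. Prescribing a trajectory and then interpolating an objective is the principle behind performance estimation (Taylor et al., 2017). The accumulation of small effects over many scales is familiar from the unboundedness of triangular truncation (Kwapień & Pełczyński, 1970). The rotations in Appendix A.2 use standard concentration and net arguments.

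## 6 Conclusion

For rank-one targets, the worst-case dimension-independent rate of FBS over rank-one matrices is of order $1/k$ for every fixed isometry constant $\delta\in(0,1)$. The geometric convergence known over coordinates does not extend to this dictionary, and no larger polynomial exponent holds either.

The result concerns the worst case, and the construction gives a very small $c(\delta)$. We have not determined the best dependence on $\delta$, or the rate for $k\ge n$. The non-negative and convex variants of FBS are not covered.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

Let $D=(D_0,\dots,D_K)$ be an orthonormal basis of $\mathcal W$ with $\|g-D\|_{op}\le\eta$. Put $\mathcal A=I+D(g-D)^*$. Its singular values lie in $[1-\eta,1+\eta]$. Moreover $\mathcal A^*D=g$, and $\mathcal A=Dg^*$ on $\mathcal W$.

Let $s_i=\sqrt{\epsilon_i-\epsilon_{i+1}}$. Since $\langle g_i,X^\star\rangle=s_i$, we have $\mathcal AX^\star=\sum_is_iD_i$. By condition 1, $\langle g_i,a_j\rangle=0$ for $i\ge j$. The $a_j$ are linearly independent because $\dim\mathcal W=K+1$. Hence $\mathcal A$ maps $\operatorname{span}(a_1,\dots,a_k)$ onto $\operatorname{span}(D_0,\dots,D_{k-1})$.

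The minimizer $X_k$ of $f$ on this span therefore satisfies $\mathcal A(X^\star-X_k)=\sum_{i\ge k}s_iD_i$. It follows that $f(X_k)=\epsilon_k/2$ and

$$-\nabla f(X_k)=\sum_{i\ge k}s_ig_i=G_k.$$

Condition 2 and induction on $k$ finish the proof. ∎

### A.2 Decorrelating Rotations

Let $q=bm$. Let $\mathcal B$ be the space of block-diagonal $q\times q$ matrices with $m$ blocks of size $b$. Write $X^\circ=X-(\operatorname{tr}X/q)I$.

**Lemma 3.** *Fix $b$ and $M$. There are numbers $\theta_m\to0$ with the following property for all large $m$. Given a set $\mathcal Z$ of at most $q^2$ matrices of order $q$ and spectral norm at most $2$, there are $O_1,\dots,O_M\in SO(q)$ such that, for $i\ne j$:*

1. *$|\langle O_iX^\circ O_i^T,O_jX'O_j^T\rangle|\le\theta_m\|X\|\|X'\|$ for all $X,X'\in\mathcal B$;*
2. *for $Z\in\mathcal Z$, every entry of $O_j^TO_iZ^\circ O_i^TO_j$ has absolute value at most $\theta_m$.*

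*Proof.* Choose the $O_i$ independently from Haar measure, so that $O=O_j^TO_i$ is Haar distributed. It suffices to show that both claims hold for one pair $(i,j)$ with probability tending to one.

An $L$-Lipschitz function on $SO(q)$, for the Frobenius metric, deviates from its mean by more than $t$ with probability at most $2e^{-cqt^2/L^2}$ (Meckes, 2019, Theorem 5.17). The bilinear form

$$\phi(X,X')=\langle OXO^T,X'\rangle-\operatorname{tr}X\operatorname{tr}X'/q$$

has mean zero. As a function of $O$, its Lipschitz constant is at most $2\min(\|X\|_2\|X'\|,\|X\|\|X'\|_2)$. A union bound proves claim 2, with bound $O(\sqrt{\ln q/q})$. The entries of $O$ obey the same bound.

Let $\mu=q^{-1/8}$ and $\mathcal K_\mu=\{X\in\mathcal B:\|X\|\le1,\ \|X\|_2\le\mu\}$. Let $\mathcal K_1$ be the Frobenius unit ball of $\mathcal B$. Each of these symmetric convex bodies has a $1/4$-net, in its own norm, of size at most $9^{bq}$. The supremum of a bilinear form over two such bodies is at most twice its maximum over the nets. Concentration thus gives $|\phi|=O(\mu\sqrt b)$ on $\mathcal K_\mu\times\mathcal K_1$ and on $\mathcal K_1\times\mathcal K_\mu$.

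Split $X\in\mathcal K_1$ as $X_1+X_2$, where $X_2$ consists of the blocks of Frobenius norm above $\mu$. Then $X_1\in\mathcal K_\mu$, and the absolute entries of $X_2$ sum to at most $b/\mu$. Split $X'$ in the same way. The only term not yet bounded satisfies

$$|\phi(X_2,X_2')|\le\Big(\max_{i,j}O_{ij}^2+\frac1q\Big)\frac{b^2}{\mu^2}\to0.$$

This proves claim 1. ∎

### A.3 Lifting a Stream

We replace each step of a stream by $L$ smaller steps. Regard $X=(X^1,\dots,X^K)\in\mathcal B^K$ as a block-diagonal matrix with $K$ *components*. Put $x_k(X)=\operatorname{tr}X^k/q$. Let $\Pi$ be the orthogonal projection onto tuples of scalar matrices, so that $\|\Pi X\|=\sqrt q\,\|x(X)\|$.

A *pattern* consists of linearly independent atoms $A_1,\dots,A_{KL}\in\mathcal B^K$ and states $Z_0,\dots,Z_{KL}\in\mathcal B^K$, with $L\ge2$. Its increments are $z_t=Z_{t-1}-Z_t$. We require the following.

- Each $A_t$ is supported in one block of component $\lceil t/L\rceil$. The span of the $A_t$ contains all tuples of scalar matrices.
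- $\|A\|_{op},\|z\|_{op}\le2$ and $\|Z_t\|_2\le1+2\rho^2\le2$. At most $q^2$ distinct matrices $Z_t^k$ occur.
- For $(k-1)L<t<kL$, we have $Z_t^j=-hI$ for $j<k$ and $Z_t^j=(1-h)I$ for $j>k$. All but at most two blocks of $Z_t^k$ equal $-hI$ or $(1-h)I$.
- For $t=kL$, we have $Z_t^j=-hI$ for $j\le k$ and $Z_t^j=(1-h)I$ for $j>k$, except possibly in the last block of component $k$ and the first block of component $k+1$.

Let $(a,S)$ be a $\rho$-regular $(h,\eta,\xi,M)$-stream with $h,\eta\le1$ and $\xi\le h/2$. Take $M$ to be an integer. Choose rotations by Lemma 3 for the set of matrices $Z_t^k$, and extend $O_k$ periodically in $k$. For a list $F=(F_1,\dots,F_K)$ define

$$\Phi_FX=\sum_kx_k(X)\,F_k\otimes I+\sum_ka_k\otimes O_k(X^k)^\circ O_k^T. \tag{5}$$

The *lifted* atoms and states are

$$\tilde a_t=\Phi_aA_t,\qquad\tilde S_t=S_0\otimes I-\Phi_Y\big((1-h)I-Z_t\big).$$

If $A_t$ lies in component $k$, then $\tilde a_t=a_k\otimes O_kA_t^kO_k^T$, which is an atom. The lifted increments are $\tilde Y=\Phi_Yz$.

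Below, $o(1)$ refers to $m\to\infty$ with $M$, $b$ and $\rho$ fixed. It is uniform in $K$.

**Lemma 4.** *The lifted sequences have the following properties.*

*(i) $\|\tilde S_t\|_2\le1+2\rho^2+O(\xi)+o(1)$. If $A_s$ is a $(\sigma,\xi_0)$-pair of $Z_t$ and $t\in\{s-1,s\}$, then $\tilde a_s$ is a $(\sigma,\xi_0+O(\xi)+o(1))$-pair of $\tilde S_t$.*

*(ii) Suppose the pattern satisfies Definition 1(a) with level $h'$, error $\xi_0\le1$ and an array $E^0$ whose row $0$ vanishes for $s>L$. Then the lift satisfies (a) with level $h'$ and error $\xi_0+O(\xi)+o(1)$. It also satisfies (c), with a constant independent of $K$.*

*(iii) $\|\tilde a\beta\|\ge(h-\xi-o(1))\|A\beta\|$ and $\|\tilde a\beta\|\ge(1-o(1))\|A\beta-\Pi A\beta\|$.*

*(iv) Let $d$ be an orthonormal basis of $\operatorname{span}(A)$. Then $\tilde Y$ is an $(\eta'+2\xi+o(1))$-basis for $\operatorname{span}(\tilde a)$, where*

$$\eta'^2=\max_{\|\beta\|=1}\Big[\big(\eta\|\Pi z\beta\|+\|\Pi(z-d)\beta\|\big)^2+\|(z-d)\beta\|^2\Big].$$

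*Proof.* Put $\lambda_t^k=1-h-x_k(Z_t)$. Then

$$\tilde S_t=\Big(S_0-\sum_k\lambda_t^kY_k\Big)\otimes I+\sum_ka_k\otimes O_k(Z_t^k)^\circ O_k^T. \tag{6}$$

**(i)** First let $(k-1)L<t<kL$. The bracket in (6) equals $(1-\lambda)S_{k-1}+\lambda S_k$, where $\lambda=\lambda_t^k$ is within $O(1/m)$ of $[0,1]$. Apply (3) to both states, with the atom $a_k$. Since $(1-\lambda)(1-h)-\lambda h=x_k(Z_t)$, we obtain

$$\tilde S_t=a_k\otimes O_kZ_t^kO_k^T+H\otimes I$$

up to an error of spectral norm $O(\xi)$. Here $u_k^TH=0$, $Hv_k=0$ and $\|H\|_2\le1+2\rho^2+\xi+o(1)$.

Now let $t=kL$. The bracket equals $S_k$ up to $O(1/m)$ in spectral norm. The disjoint atoms $a_k$ and $a_{k+1}$ are approximate singular pairs of $S_k$, with values $-h$ and $1-h$. Applying (3) twice gives

$$\tilde S_t=\sum_{j\in\{k,k+1\}}a_j\otimes O_jZ_t^jO_j^T+H\otimes I$$

up to an error of spectral norm $O(\xi)+o(1)$. Indices outside $\{1,\dots,K\}$ are omitted, and $H$ is a compression of $S_k$.

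In both cases the displayed summands have mutually orthogonal row spaces and column spaces. This proves (i).

**(ii)** Change each $E_{j-1,j}$ by at most $2\xi$ so that $\langle S_{j-1},a_j\rangle=1-h+E_{j-1,j}$. The entries of $E$ and the norm $\|\Delta E\|_2$ remain $O(\xi)$. For $A_s$ in component $j$ and any $t$, define

$$\varepsilon_{tj}=E_{0j}-\sum_k\lambda_t^k(\Delta E)_{kj},\qquad\kappa_{ts}=\sum_{k\ne j}\langle a_k,a_j\rangle\big\langle O_k(Z_t^k)^\circ O_k^T,O_jA_s^jO_j^T\big\rangle,$$

$$\tilde E_{ts}=E^0_{ts}+\varepsilon_{tj}\operatorname{tr}A_s+\kappa_{ts}.$$

Suppose $t\ge s$. Then $\lambda_t^k=1$ for $k<j$, and Definition 1(a) gives

$$\Big\langle S_0-\sum_k\lambda_t^kY_k,\ a_j\Big\rangle=1-h-\lambda_t^j+\varepsilon_{tj}=x_j(Z_t)+\varepsilon_{tj}.$$

By (6),

$$\langle\tilde S_t,\tilde a_s\rangle=\langle Z_t,A_s\rangle+\varepsilon_{tj}\operatorname{tr}A_s+\kappa_{ts}=-h'+\tilde E_{ts}.$$

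We next bound $\tilde E$. The sequence $(\lambda_t^k)_k$ consists of ones, then at most two bounded values, then zeros. Telescoping gives $\varepsilon_{tj}=O(\xi)$. At most two of the matrices $(Z_t^k)^\circ$ are nonzero, and $\langle a_k,a_j\rangle=0$ for $|k-j|\ge M$. So Lemma 3 gives $|\kappa_{ts}|\le2b\theta_m$.

The bilinear form of $\Delta\tilde E-\Delta E^0$ at $(\beta,\beta')$ equals

$$q\,x(z\beta)^T\Delta E\,x(A\beta')+\sum_{0<|k-j|<M}\langle a_k,a_j\rangle\big\langle O_k((z\beta)^k)^\circ O_k^T,O_j(A\beta')^jO_j^T\big\rangle.$$

Its absolute value is at most $(O(\xi)+2M\theta_m)\|z\beta\|\|A\beta'\|$. This proves (a).

For (c), the atoms $\tilde a_s$ and $\tilde a_t$ are disjoint when $|s-t|\ge(M+1)L$. Only the first component of $(1-h)I-Z_0$ is nonzero. Hence $\|\tilde S_0\|$ and $\sum_s\tilde E_{0s}^2$ are bounded independently of $K$.

**(iii)** The two sums in (5) are orthogonal to each other. The first has norm $\sqrt q\,\|Fx(X)\|$. By Lemma 3, the second has squared norm $(1+O(M\theta_m))\|X-\Pi X\|^2$. Take $F=a$ and use Definition 1(b).

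**(iv)** Let $D$ be an orthonormal basis of $\operatorname{span}(a)$ with $\|Y-D\|_{op}\le\eta+\xi$. By the computation in (iii), all singular values of $\Phi_D$ are $1+o(1)$. Since $\operatorname{span}(A)$ contains the scalar tuples, $\Phi_D$ and $\Phi_a$ map it onto the same space, namely $\operatorname{span}(\tilde a)$. So $\Phi_Dd$ is an $o(1)$-basis for this space. Finally,

$$\tilde Y\beta-\Phi_Dd\beta=\big((Y-D)x(z\beta)\big)\otimes I+\Phi_D(z-d)\beta.$$

Split the right side into the two orthogonal parts of (5). Their norms are at most $(\eta+\xi)\|\Pi z\beta\|+\|\Pi(z-d)\beta\|$ and $(1+o(1))\|(z-d)\beta\|$. This proves (iv). ∎

### A.4 Proofs of Lemma 2 and Proposition 1

**Proof of Lemma 2.** Let $\sin2\varphi=\rho$, $\omega=\cos2\varphi=\sqrt{1-\rho^2}$ and $h'=\omega h$. Consider the atoms

$$P_0=\begin{pmatrix}\cos\varphi\\ \sin\varphi\end{pmatrix}\begin{pmatrix}\cos\varphi&-\sin\varphi\end{pmatrix},\qquad P_1=\begin{pmatrix}\sin\varphi\\ \cos\varphi\end{pmatrix}\begin{pmatrix}-\sin\varphi&\cos\varphi\end{pmatrix}.$$

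They satisfy

$$P_0+P_1=\omega I,\qquad\operatorname{tr}P_i=\omega,\qquad\langle P_0,P_1\rangle=-\rho^2,\qquad\langle P_0^T,P_0\rangle=\omega^2.$$

Also $P_0$ is disjoint from $P_1^T$, and $P_1$ is disjoint from $P_0^T$. Define six states of a $2\times2$ block:

$$\begin{aligned}
R_0&=(1-h)I,&R_3&=(1-h')P_1+\frac{\rho^2(1-h')-h'}{\omega^2}P_0^T,\\
R_1&=(1-h')P_0+(1-h)P_1^T,\qquad&R_4&=-h'P_1-\frac{h'(1+\rho^2)}{\omega^2}P_0^T,\\
R_2&=-h'P_0+(1-h)P_1^T,&R_5&=-hI.
\end{aligned}$$

For small $\rho$, the identities above give the following facts.

- All six states have spectral norm at most $1+2\rho^2$.
- $P_0$ is an exact singular pair of $R_1$ and $R_2$, with values $1-h'$ and $-h'$. The same holds for $P_1$ with $R_3$ and $R_4$.
- $\langle R_i,P_0\rangle=-h'$ for $i\ge2$, and $\langle R_i,P_1\rangle=-h'$ for $i\ge4$.

Take $b=2$, $m$ even and $L=2m$. Number the $Km$ blocks consecutively. Give blocks $2i-1$ and $2i$ the start times $4i-4$ and $4i-3$. A block with start time $t_0$ is in state $R_0$ before $t_0$, in states $R_1,\dots,R_4$ at times $t_0,\dots,t_0+3$, and in state $R_5$ afterwards. The atoms $A_{t_0+1}$ and $A_{t_0+3}$ are $P_0$ and $P_1$ in that block.

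Thus the two blocks of a pair take turns, and each is rotated while a step is taken elsewhere. Consecutive atoms lie in different blocks. Definition 1(a) holds with level $h'$ and $E^0=0$, and $\|A\beta\|\ge\omega\|\beta\|$.

Let $d$ be the symmetric orthonormalization of $A$. In each block, its two elements are within $O(\rho)$ of $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. They sum to $I$, and each has trace one. The states $R_0,\dots,R_5$ are within $O(\rho)$ of the diagonal matrices with diagonals

$$(1-h,1-h),\ (1-h,1-h),\ (-h,1-h),\ (-h,1-h),\ (-h,-h),\ (-h,-h).$$

Their traces agree with the traces of these matrices up to $O(\rho^2)$.

Hence every block of $z_t-d_t$ has norm $O(\rho)$ and trace $O(\rho^2)$. Each $z_t-d_t$ involves at most three blocks, and each block is involved at most five times. Consequently, for an absolute constant $C\ge1$,

$$\|z-d\|_{op}\le C\rho,\qquad\|\Pi(z-d)\|_{op}\le C\rho^2. \tag{7}$$

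In particular, for small $\rho$ we have defined a pattern.

Write $\beta=\bar\beta+\beta'$, where $\bar\beta$ is constant on each of the $K$ ranges of $L$ steps and $\beta'$ has mean zero on each range. Then $\Pi d\beta=d\bar\beta$.

Over the $k$th range, the $d_t$ sum to the identity of component $k$. The $z_t$ sum to $Z_{(k-1)L}-Z_{kL}$, which is the same matrix up to $O(\rho)$ in four boundary blocks. Therefore

$$\|(z-d)\bar\beta\|=O(L^{-1/2})\|\bar\beta\|=o(1)\|\bar\beta\|.$$

Combine this with (7) and $\eta\le1$. Up to $o(1)$, the bracket in Lemma 4(iv) is at most

$$\big(\eta\|\bar\beta\|+2C\rho^2\|\beta'\|\big)^2+C^2\rho^2\|\beta'\|^2\le(\eta^2+8C^2\rho^4)\|\bar\beta\|^2+\Big(\frac{\eta^2}2+5C^2\rho^2\Big)\|\beta'\|^2.$$

If $\eta\ge4C\rho$, this gives $\eta'^2\le\eta^2+8C^2\rho^4+o(1)$. Put $C_0=8C^2$.

By Lemma 4, the lift is a $\rho$-regular stream with level $h'$, distortion $\sqrt{\eta^2+C_0\rho^4}$ and error $O(\xi)+o(1)$. Its consecutive atoms are disjoint, because this holds both in the pattern and in the original stream. To reach any prescribed error, first choose $\xi$ small, which fixes $M$, and then choose $m$ large. The new constant in (c) does not depend on $K$. ∎

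**Proof of Proposition 1.** Let $\ell$ be the least integer with $(1-\rho^2)^{\ell/2}\le h_0$. Then $\ell\le1+2\rho^{-2}\ln(1/h_0)$. Choose $\rho\le\min(\rho_0,1/2)$ so small that

$$C_0\rho\le h_0/2,\qquad C_0\ell\rho^4\le h_0^2/2,\qquad2\rho^2\le\xi/2.$$

Start from $(1,h_0/2)$ and apply Lemma 2 a total of $\ell$ times. This shows that $(h,h_0)$ is $\rho$-attainable, where $h=(1-\rho^2)^{\ell/2}\in[h_0/2,h_0]$.

We lift once more, with a different pattern. Let $b$ be large. Let $w_0,\dots,w_b\in\mathbb R^b$ be unit vectors with $\langle w_i,w_j\rangle=-1/b$ for $i\ne j$, so that $\sum_iw_iw_i^T=(1+1/b)I$. Put $L=(b+1)m$. Let the atoms $A_t$ run through $w_0w_0^T,\dots,w_bw_b^T$ in each block in turn, and set

$$Z_t=(1-h)I-\frac b{b+1}\sum_{s\le t}A_s+hA_{t+1},\qquad A_{KL+1}=0.$$

These symmetric matrices have eigenvalues in $[-h,1]$, and $\langle Z_t,A_{t+1}\rangle\ge1-1/b$. Hence $A_{t+1}$ is a $(1,\sqrt{2/b})$-pair of $Z_t$.

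The Gram matrix of the atoms has unit diagonal. Its other entries equal $b^{-2}$ within a block and vanish between blocks. Define

$$E^0_{ts}=\langle Z_t,A_s\rangle-\big(1-h-\mathbf 1_{s\le t}+h\mathbf 1_{s=t+1}\big).$$

Its entries are $O(1/b)$, and so are the absolute row and column sums of $\Delta E^0$. Its row $0$ is supported in the first block. So Definition 1(a) holds with level $h$ and error $O(1/b)$.

Also $\|A\beta\|^2\ge(1-b^{-2})\|\beta\|^2$. Since $z_t=\frac b{b+1}A_t+h(A_t-A_{t+1})$, the symmetric orthonormalization $d$ of $A$ satisfies

$$\|z-d\|_{op}\le2h+O(1/b)\le3h_0$$

for large $b$. We thus have a pattern, and in Lemma 4(iv) we get $\eta'^2\le(2h_0+3h_0)^2+(3h_0)^2\le(6h_0)^2$.

Choose $b$ large, then the error of the original stream small, and then $m$ large. Lemma 4 gives properties (a)–(d).

For (e), let the intervals $\mathcal I$ be the groups of $b+1$ atoms that share a block. Let $\beta'$ be $\beta$ with its mean removed on each group. Since $\sum_iw_i=0$, the left side of (e) equals $2(1+1/b)\|\beta'\|^2$. The traceless part of $A\beta$, taken block by block, is $A\beta'$. So Lemma 4(iii) gives

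$$\|\tilde a\beta\|^2\ge(1-o(1))\|A\beta'\|^2=(1-o(1))(1-b^{-2})\|\beta'\|^2.$$

This proves (e). ∎

### A.5 Proof of Theorem 1

Let $h_0>0$ be small; it will be chosen in terms of $\delta$. Put $\tau=h_0^2$ and $\xi=\tau^5$. Take a stream of length $K$ from Proposition 1, and let $N\ge(3M/\tau^3)^2$ be a power of two. None of these parameters depends on $K$.

We work with square matrices on the orthogonal sum of three spaces:

- $\mathbb R^{2N}$, with orthonormal basis $p_1,p_1',\dots,p_N,p_N'$;
- the space of the stream;
- $\mathbb R^K$, with standard basis $e_1,\dots,e_K$.

Put $J=\sum_ip_i'p_i'^T$. Let $\mathcal W_0$ be the space of matrices supported on $\mathbb R^{2N}$ whose entries at the positions $(p_i',p_i')$ all vanish. Its dimension is $\nu=4N^2-N$.

**Step 1: the target and the first $\nu$ atoms.** Choose $\alpha_1,\alpha_1',\dots,\alpha_N,\alpha_N',\gamma,\gamma'\in(0,1)$ that are, together with $1$, linearly independent over $\mathbb Q$. For small $\zeta>0$ put

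$$y_i=\zeta^{\alpha_i}p_i+\zeta^3p_i',\qquad y_i'=\zeta^{\alpha_i'}p_i+\zeta^3p_i',\qquad X^\star=\Big(\sum_iy_i\Big)\Big(\sum_jy_j'\Big)^T.$$

We build an orthonormal basis of $\mathcal W_0$ consisting of atoms.

For each $i$, take $p_ip_i^T$, $p_ip_i'^T$ and $p_i'p_i^T$. The coefficients of $X^\star$ on these atoms are the powers of $\zeta$ with exponents $\alpha_i+\alpha_i'$, $\alpha_i+3$ and $\alpha_i'+3$.

For $i\ne j$, take an orthonormal basis of $\operatorname{span}(p_i,p_i')$ in which $y_i=\|y_i\|(\cos\zeta^\gamma,\sin\zeta^\gamma)$. Take an orthonormal basis of $\operatorname{span}(p_j,p_j')$ in which $y_j'=\|y_j'\|(\cos\zeta^{\gamma'},\sin\zeta^{\gamma'})$. Use the four outer products of these bases. As $\zeta\to0$, their coefficients are asymptotic to the powers of $\zeta$ with exponents $\alpha_i+\alpha_j'+\{0,\gamma,\gamma',\gamma+\gamma'\}$.

All these exponents are distinct and smaller than $4$. Order the atoms as $B_1,\dots,B_\nu$ by increasing exponent. With $\lambda=\zeta^6$, we obtain

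$$X^\star=\sum_{i=1}^\nu s_iB_i+\lambda J,\qquad s_i>0,\qquad\frac{s_{i+1}}{s_i}\to0,\quad\frac\lambda{s_\nu}\to0\quad(\zeta\to0). \tag{8}$$

**Step 2: attaching the stream to the target.** Take a Hadamard basis of $\operatorname{span}(p_1',\dots,p_N')$, that is, an orthonormal basis whose coordinates are all $\pm N^{-1/2}$. Each of its vectors $x$ satisfies $xx^T-J/N\in\mathcal W_0$.

Assign these $N$ vectors cyclically to the intervals of Proposition 1(e). Let $x_k$ be the vector assigned to the interval containing $k$. Put

$$\hat u_k=u_k+\sqrt h\,x_k,\qquad\hat v_k=v_k+\sqrt h\,x_k,\qquad\hat S_k=J+S_k.$$

Then $\|\hat u_k\|^2=\|\hat v_k\|^2=1+h$ and $\|\hat S_k\|_2\le1+\xi$. By (a),

$$\langle\hat S_k,\hat u_j\hat v_j^T\rangle=E_{kj}\qquad(j\le k). \tag{9}$$

By (d), the vectors $r_k=\hat S_{k-1}\hat v_k-\hat u_k$ and $r_k'=\hat S_{k-1}^T\hat u_k-\hat v_k$ have norm at most $\xi$. They satisfy $\langle r_k,\hat u_k\rangle=\langle r_k',\hat v_k\rangle$.

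**Step 3: removing errors and ties.** Put $\sigma=1+\tau^2/(1+h)$, and define

$$W_k=(\hat u_k+\tau e_k)(\hat v_k+\tau e_k)^T,\qquad T_k=\hat S_k-\tau^{-2}\sum_jE_{kj}e_je_j^T+C_k.$$

Here $C_K=0$, and for $1\le k\le K$,

$$C_{k-1}=\Big(\frac{\tau\hat u_k}{1+h}-\frac{r_k}\tau\Big)e_k^T+e_k\Big(\frac{\tau\hat v_k}{1+h}-\frac{r_k'}\tau\Big)^T+\Big(\sigma-1+\frac{E_{k-1,k}+\langle r_k,\hat u_k\rangle}{\tau^2}\Big)e_ke_k^T.$$

The matrix $C_k$ is supported in the row and column of $e_{k+1}$. So (9) gives

$$\langle T_k,W_j\rangle=0\qquad(j\le k). \tag{10}$$

The block of $T_k$ on $\mathbb R^{2N}$ is $J$. Hence

$$T_k\perp\mathcal W_0,\qquad\langle T_k,X^\star\rangle=\lambda N. \tag{11}$$

Direct substitution shows that

$$T_{k-1}(\hat v_k+\tau e_k)=\sigma(\hat u_k+\tau e_k),\qquad T_{k-1}^T(\hat u_k+\tau e_k)=\sigma(\hat v_k+\tau e_k).$$

Thus $W_k/\|W_k\|$ is an exact singular pair of $T_{k-1}$, with value $\sigma$. Subtracting this singular component leaves

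$$T_{k-1}-\frac{W_k}{1+h}=\hat S_{k-1}-\frac{\hat u_k\hat v_k^T}{1+h}+O(\xi/\tau^2)$$

in spectral norm. By (3), the right side has spectral norm at most $1+O(\tau^3)$. This is less than $\sigma$ when $h_0$ is small. So $W_k/\|W_k\|$ is the only atom maximizing $\langle T_{k-1},\cdot\rangle$.

**Step 4: the increments.** Let $\hat W_k=W_k-hx_kx_k^T$ and $\mathcal W_1=\operatorname{span}(J,\hat W_1,\dots,\hat W_K)$. By (8) and the choice of the $x_k$,

$$\operatorname{span}(X^\star,B_1,\dots,B_\nu,W_1,\dots,W_K)=\mathcal W_0\oplus\mathcal W_1,$$

and this sum is orthogonal. We have

$$\hat W_k-a_k=\sqrt h\,(x_kv_k^T+u_kx_k^T)+\big[\tau\hat u_ke_k^T+\tau e_k\hat v_k^T+\tau^2e_ke_k^T\big].$$

The bracketed terms are mutually orthogonal and have norm at most $2\tau$. The terms $x_kv_k^T+u_kx_k^T$ from different intervals are also orthogonal. Indeed, two intervals either use orthogonal Hadamard vectors, or are at distance at least $N\ge M$, in which case (c) applies.

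Using (e), and then $\|a\beta\|\ge(h_0/4)\|\beta\|$, we obtain

$$\|\hat W\beta-a\beta\|\le2\sqrt h\,\|a\beta\|+2\tau\|\beta\|=O(\sqrt{h_0})\|a\beta\|.$$

The map $a\beta\mapsto\hat W\beta$ therefore sends an orthonormal basis of $\operatorname{span}(a)$ to a list within $O(\sqrt{h_0})$ of it in operator norm. Together with (b), this shows that $Y$ is an $O(\sqrt{h_0})$-basis for $\operatorname{span}(\hat W)$.

Put $V_0=T_0/\sqrt N$, and $V_k=T_{k-1}-T_k$ for $k\ge1$. The $C_k$ are mutually orthogonal and have norm $O(\tau)$. Hence

$$\|(V_1,\dots,V_K)-Y\|_{op}\le\tau^{-2}\|\Delta E\|_2+O(\tau)=O(\tau).$$

By (c), $\|T_0-J\|\le3M/\tau^2$, so $\|V_0-J/\sqrt N\|\le\tau$. Since $J$ is orthogonal to every $\hat W_k$, the list $(V_0,\dots,V_K)$ is an $O(\sqrt{h_0})$-basis for $\mathcal W_1$.

**Step 5: applying Lemma 1.** Use the atoms $B_1,\dots,B_\nu$, followed by the normalized $W_1,\dots,W_K$. Put

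$$G_{i-1}=s_iB_i\quad(1\le i\le\nu),\qquad G_{\nu+k}=\frac{\lambda N}{N+k}T_k\quad(0\le k\le K).$$

Conditions 1 and 2 of Lemma 1 follow from the orthonormality of the $B_i$, from (10) and (11), and from Step 3. By (8) and (11),

$$\epsilon_{i-1}=s_i^2,\qquad\epsilon_{\nu+k}=\frac{\lambda^2N^2}{N+k}.$$

This sequence is strictly decreasing for small $\zeta$. As $\zeta\to0$, we have $g_{i-1}-B_i\to0$ for each $i\le\nu$. The convergence is uniform in $K$, because $\|T_0\|\le2\sqrt N$.

For the remaining increments, note that $T_k=\sqrt N\,V_0-V_1-\dots-V_k$, as in (4). Thus $G_{\nu+k}=V\chi_k$, where

$$\chi_k=\frac{\lambda N}{N+k}\big(\sqrt N,\underbrace{-1,\dots,-1}_{k},0,\dots,0\big).$$

For $k\le l$ we have $\langle\chi_k,\chi_l\rangle=\epsilon_{\nu+l}$. With $\chi_{K+1}=0$, the vectors

$$\frac{\chi_k-\chi_{k+1}}{\sqrt{\epsilon_{\nu+k}-\epsilon_{\nu+k+1}}},\qquad0\le k\le K,$$

are therefore an orthonormal basis of $\mathbb R^{K+1}$. It follows that $(g_\nu,\dots,g_{\nu+K})$ is an $O(\sqrt{h_0})$-basis for $\mathcal W_1$.

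Choose $h_0$ small and then $\zeta$ small, both depending only on $\delta$. Then $g$ is a $(\delta/3)$-basis for $\mathcal W_0\oplus\mathcal W_1$. Lemma 1 supplies an operator satisfying (2) for which all selections are unique and

$$f(X_k)=\frac{\epsilon_k}2\ge\frac{\lambda^2N^2}{2(N+k)},\qquad0\le k\le\nu+K.$$

Rescale $X^\star$ to unit norm. Since $\lambda$, $N$ and $\|X^\star\|$ depend only on $\delta$, we get $f(X_k)\ge c(\delta)/k$ for $1\le k\le\nu+K$.

**Step 6: reducing the dimension.** Given $n$, take $K\ge n$. Choose $n$-dimensional subspaces containing, respectively, the left factors and the right factors of $X^\star$ and of the first $n-1$ selected atoms. Restrict $\mathcal A$ to their tensor product, which we identify with $\mathbb R^{n\times n}$.

Condition (2) is preserved. Each of the first $n-1$ selected atoms remains available and remains the unique maximizer. So $X_1,\dots,X_{n-1}$ are unchanged. ∎

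### A.6 Proofs of the Corollaries

**Proof of Corollary 1.** Take the instance of Theorem 1 with constant $\delta/2$. Let $\mathcal W$ be the span of $X^\star$ and the first $n-1$ atoms, and let $P$ be the orthogonal projection onto $\mathcal A\mathcal W$. Put $B=(I-P)\mathcal A$. Let $\Psi$ have $n_0$ rows and independent $N(0,1/n_0)$ entries, and define

$$\mathcal A'X=(P\mathcal AX,\ \Psi BX).$$

This operator has at most $n+n_0$ outputs. For $X\in\mathcal W$ we have $BX=0$, and hence $\mathcal A'^*\mathcal A'X=\mathcal A^*\mathcal AX$. So the objective values, the gradients and the first $n-1$ iterates are unchanged.

It remains to check the RIP. Put

$$\psi(X,X')=\langle\Psi BX,\Psi BX'\rangle-\langle BX,BX'\rangle,$$

so that $\|\mathcal A'X\|^2=\|\mathcal AX\|^2+\psi(X,X)$. For fixed unit matrices $X,X'$, Gaussian concentration gives $|\psi(X,X')|\le\delta/4$ with probability at least $1-4e^{-cn_0\delta^2}$.

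The unit matrices of rank at most $r$ have a $1/8$-net of size at most $72^{(2n+1)r}$ (Candès & Plan, 2011, Lemma 3.1). A difference of two such matrices is a sum of two orthogonal matrices of rank at most $r$. Consequently, the supremum of $|\psi|$ over pairs of unit matrices of rank at most $r$ is at most twice its maximum over the net. For a suitable $n_0=O(rn/\delta^2)$, a union bound shows that this supremum is at most $\delta/2$ with positive probability. ∎

**Proof of Corollary 2.** Embed matrices isometrically by $X\mapsto X\otimes e_1^{\otimes(d-2)}$. Extend $\mathcal A$ as a direct sum with the identity on the orthogonal complement of the image. Then (2) holds.

At an embedded iterate, the negative gradient is $G\otimes e_1^{\otimes(d-2)}$, where $G$ is the negative gradient of the matrix problem. If $a$ is the unique leading atom of $G$, then the unique maximizing unit rank-one tensor is $a\otimes e_1^{\otimes(d-2)}$. By induction, the tensor iterates are the embedded matrix iterates. ∎
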